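\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{restate}[1]{\par\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\op}[1]{\operatorname{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dgm}{\op{dgm}}
\newcommand{\ndgm}{\op{ndgm}}
\newcommand{\diam}{\op{diam}}
\newcommand{\VR}{\op{VR}}
\newcommand{\St}{\op{St}}
\newcommand{\An}{\op{An}}
\newcommand{\car}{\op{car}}
\newcommand{\dN}{\op{d_N}}
\newcommand{\dB}{\op{d_B}}
\newcommand{\dGH}{\op{d_{GH}}}

\title{\bfseries Bars That Survive to the Diameter and the Ambient Dimension of Normalized Persistence Diagrams}
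\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized bottleneck distance $\dN$ compares Vietoris-Rips persistence diagrams after each space is rescaled to diameter $1$.
A normalized diagram has a top edge, occupied by the classes that die exactly at the diameter.
We ask how many bars of a fixed degree $k\ge1$ can lie on this edge, or near its corner $(0,1)$, for a cloud in $\R^m$ with arbitrarily many points.

We show that the largest number of bars on the edge is finite, and lies between constant multiples of $m^{k(k+1)/2}$ and $m^{(k+1)^2}$.
Near the corner, the number of bars is controlled from both sides by the sizes of almost equilateral sets.
The upper bound comes from an inequality for all finite metric spaces: the number of bars longer than $\ell$ is at most polynomial in the packing number at scale $\ell$.
The usual net argument needs the scale $\ell/2$, and no larger multiple of $\ell$ works.
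We deduce that preserving the degree $k$ diagram of $n$ points up to $\epsilon$ in $\dN$ can require dimension $\Omega(\epsilon^{-2}\log n/\log(1/\epsilon))$ for large $n$, even when the output is an arbitrary cloud of any size.
With this freedom, dimension $O(\epsilon^{-2}\log n)$ suffices for every metric space, and $\Theta(\epsilon^{-2})$ is the right order when $\epsilon$ is a small negative power of $n$.
\end{abstract}

\section{Introduction}

The Vietoris-Rips persistence diagram of a point cloud is a standard summary of its shape.
The summary depends on the unit of length, which is inconvenient when a cloud is compared with the output of a dimension reduction (DR) method.
May, Krishnamoorthy, and Gambill \cite{MKG} therefore proposed to divide each metric by its diameter before taking the bottleneck distance $\dB$.
They called the result the \emph{normalized bottleneck distance} $\dN$, and bounded it from above for several DR methods.

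Normalization also adds information, since it shows where each bar lies relative to the diameter.
The bars $(b,d)$ of a normalized diagram are confined to the triangle $0\le b<d\le1$.
Below the top edge $d=1$, even a planar cloud can have any number of bars.
Take $q$ points on a very short vertical segment, together with their horizontal translates by one unit.
At scale $1$ the complex consists of two simplices joined by $q$ edges.
It has $q-1$ independent loops, and all of them die within a tiny fraction of the diameter.
A planar cloud can also have any number of bars of unit length, as we see by sampling many circles far apart.
But the first example does not put many bars \emph{on} the top edge, and the bars of the second become short after normalization.

This suggests three questions.
How many classes of a cloud in $\R^m$ can survive until the diameter?
How many can live for almost the whole filtration?
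And what do the answers say about the dimension that a DR method needs in order to keep $\dN$ small?
In degree $0$ the first two are the classical questions about equilateral and almost equilateral sets.
We study them in every fixed degree $k\ge1$.

\subsection{Our Contributions}

Throughout, $c$ and $C$ are positive constants that depend only on $k$ and may change between occurrences.
Let $T_k(m)$ be the supremum, over all finite $Y\subset\R^m$, of the number of degree $k$ bars of $Y$ that die at $\diam(Y)$.
There is no restriction on the size of $Y$ or on the lengths of the bars.

\begin{restate}{Theorem \ref{thm:top}}
For $m\ge2$, \quad $c\,m^{\max\{k+1,\;k(k+1)/2\}}\le T_k(m)\le 2^{k-1}(m+2)^{(k+1)^2}$.
\end{restate}

\noindent
The growth in $m$ is thus polynomial, and we determine its exponent within a factor of $2$.
The exponent is quadratic in $k$, although joins of equilateral sets only give $k+1$.

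For long bars we prove a general inequality.
Let $P(X,\ell)$ be the largest size of a subset of $X$ whose pairwise distances all exceed $\ell$.

\begin{restate}{Theorem \ref{thm:pack}}
A finite metric space $X$ has at most $C\,P(X,\ell)^{\binom{k+2}{2}}$ bars of degree $k$ and length greater than $\ell$.
\end{restate}

\noindent
The scale is optimal (Remark \ref{rem:sharp}).
The proof also gives a subsample whose diagram is within $\ell$ of that of $X$, where an $\ell$-net guarantees only $2\ell$ (Corollary \ref{cor:coreset}).

In the other direction, we use almost equilateral sets to approximate any prescribed normalized diagram (Theorem \ref{thm:real}).
Let $A(m,\epsilon)$ be the largest size of a subset of $\R^m$ with all pairwise distances in $[1-\epsilon,1]$.
Let $L_k(m,\epsilon)$ be the supremum, over finite $Y\subset\R^m$, of the number of degree $k$ bars longer than $(1-\epsilon)\diam(Y)$.

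\begin{restate}{Corollary \ref{cor:long}}
$\lfloor c\,\epsilon^kA(m-1,c\epsilon)\rfloor\le L_k(m,\epsilon)\le C\,A(m,\epsilon)^{\binom{k+2}{2}}$.
\end{restate}

Finally, let $m_k(n,\epsilon)$ be the least $m$ such that every metric space $X$ with at most $n$ points admits a finite $Y\subset\R^m$ with $\dN(X,Y)<\epsilon$ in degree $k$.

\begin{restate}{Corollary \ref{cor:dim}}
For $\epsilon\le c$ and $n\ge\epsilon^{-C}$,
\[
\frac{c\log n}{\epsilon^2\log(1/\epsilon)}\le m_k(n,\epsilon)\le
\frac{C}{\epsilon^2}\min\left\{\log n,\ \frac{\log^2n}{\log^2(1/\epsilon)}\right\}.
\]
\end{restate}

\noindent
The lower bound holds already for Euclidean inputs.
In particular, keeping only the normalized $H_1$ diagram can cost nearly as many dimensions as keeping all distances.

\subsection{Related Work}

We use two stability results.

\begin{theorem}[Chazal, de Silva, and Oudot \cite{CdSO}]\label{thm:GH}
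For compact metric spaces, $\dB(X,Y)\le2\dGH(X,Y)$, where $\dGH$ is the Gromov-Hausdorff distance.
\end{theorem}

\begin{theorem}[May, Krishnamoorthy, and Gambill \cite{MKG}]\label{thm:MKG}
If a bijection $X\to Y$ of finite metric spaces changes every distance by at most $\delta$, then $\dN(X,Y)\le2\delta/\diam(Y)$.
\end{theorem}

Extremal numbers of bars have mostly been studied as functions of the number of points.
Goff \cite{Goff} treated Vietoris-Rips complexes in fixed dimension, and Beers and Botnan \cite{BB} treated arbitrary flag filtrations.
Edelsbrunner, Kahle, and Kanazawa \cite{EKK} proved that, in fixed dimension, only linearly many classes persist over a fixed interval.
The standard bound that is independent of the number of points comes from rounding to a net \cite[Proposition 5.1]{CdSO}.
It shows that at most $P(X,\ell/2)^{k+1}$ bars contain a given interval of length $\ell$.
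For sets of diameter $1$ in $\R^m$ this bound is exponential in $m$, at a rate that does not tend to zero as $\ell\to1$.
It says nothing about arbitrarily short bars on the top edge.

The \emph{lengths} of bars have been bounded by Katz's spread \cite{Katz,LMO} and by several widths \cite{BCM}.
The bound by spread already avoids a factor of $2$ by using cones in place of rounding, and Theorem \ref{thm:pack} builds on this idea.
Labeling a triangulation so that each label has few constraints is a method of Aharoni and Haxell \cite{AH}.
We need a triangulation in which the indirect constraints are few as well.

Covers of clique complexes by stars are a standard way to prove vanishing of homology \cite{Mesh,Kahle}.
We combine them with the linear independence method used for sets with few distances \cite{LRS}.
Some lower bounds for $T_k(m)$ are implicit in work on independence complexes of Kneser graphs.
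Barmak's computation \cite{Barmak} gives $T_2(m)\ge\binom{m-1}{3}$, and Feng and Wang \cite{FW} detect further classes by maximal simplices, as we do.
We know of no earlier upper bound for $T_k(m)$ in general dimension.

The Johnson-Lindenstrauss (JL) lemma \cite{JL} preserves the distances among $n$ Euclidean points in dimension $O(\epsilon^{-2}\log n)$.
JL maps also preserve \v{C}ech persistence \cite{Sheehy,Lotz} and have $\dN<\epsilon$ \cite{MKG}.
For distances, Alon \cite{Alon} proved a nearly matching lower bound, and the optimal order is now known to be $\min\{n,\epsilon^{-2}\log(2+\epsilon^2n)\}$ \cite{LN,AK,Jain}.
These lower bounds use a correspondence between input and output points, which closeness of diagrams does not provide.

\subsection{Notation and Definitions}

Metric spaces have at least two points and are finite unless stated otherwise.
The complex $\VR(X,t)$ consists of the nonempty finite subsets of $X$ of diameter at most $t$.
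Homology has coefficients in an arbitrary fixed field, and $\beta_j$ is the unreduced Betti number.
We fix $k\ge1$ and write $\dgm(X)$ for the degree $k$ diagram of this filtration.
Its points $(b,d)$ with $b<d$ are the \emph{bars}, counted with multiplicity, and $d-b$ is the length of a bar.
We write $\dB(X,Y)$ for $\dB(\dgm(X),\dgm(Y))$, and set
\[
\ndgm(X)=\dgm\bigl(X/\diam(X)\bigr),\qquad \dN(X,Y)=\dB\bigl(\ndgm(X),\ndgm(Y)\bigr).
\]
A \emph{unit diagram} is any finite multiset of bars with $0\le b<d\le1$.
Table \ref{tab:not} lists the extremal quantities.

\begin{table}[ht]
\centering
\caption{Extremal quantities.}\label{tab:not}
\smallskip
\begin{tabular}{|l|l|}
\hline
$P(X,\ell)$ & most points of $X$ at pairwise distances $>\ell$\\ \hline
$A(m,\epsilon)$ & most points of $\R^m$ at pairwise distances in $[1-\epsilon,1]$\\ \hline
$E(N,\epsilon)$ & least $m$ with $A(m,\epsilon)\ge N$\\ \hline
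$T_k(m)$ & most normalized bars with $d=1$, for a cloud in $\R^m$\\ \hline
$L_k(m,\epsilon)$ & most normalized bars with $d-b>1-\epsilon$, for a cloud in $\R^m$\\ \hline
$m_k(n,\epsilon)$ & least dimension achieving $\dN<\epsilon$ for all inputs of size $\le n$\\ \hline
\end{tabular}
\end{table}

\section{Methods and Results}

\subsection{Bars That Die at the Diameter}

Let $\kappa$ be a real symmetric matrix indexed by a finite set $V$, with no zero on its diagonal.
Let $R(\kappa)$ be the complex of all nonempty $\sigma\subset V$ such that $\kappa(x,y)\ne0$ for all $x,y\in\sigma$.
For a cloud $Y\subset\R^m$ we take
\begin{equation}\label{eq:kappa}
\kappa(x,y)=\diam(Y)^2-\norm{x-y}^2 .
\end{equation}
Then $R(\kappa)$ is the last complex of the filtration before the full simplex.
Hence exactly $\beta_k(R(\kappa))$ bars die at the diameter.
Each row of \eqref{eq:kappa} is a linear combination of the functions $1,y_1,\dots,y_m,\norm{y}^2$, so the rank is at most $m+2$.

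For $s\in V$, let $\St(s)$ be the full subcomplex of $R(\kappa)$ on $\{x:\kappa(x,s)\neq0\}$.
It is a cone with apex $s$.
Fix an order on $V$, and let $\pi(\sigma)$ be the first $s$ with $\sigma\in\St(s)$.
Such an $s$ exists, because every vertex of $\sigma$ qualifies.
The sets $S_j=\{\pi(\sigma):\dim\sigma\le j\}$ satisfy $S_0\subset S_1\subset\cdots$.

\begin{lemma}\label{lem:dom}
If $\kappa$ has rank at most $r$, then $|S_j|\le r^{j+1}$.
\end{lemma}

\begin{proof}
List the vertices of $\sigma$ as $x_0,\dots,x_j$, with repetitions if needed, and put $f_\sigma(s)=\prod_i\kappa(x_i,s)$.
Products of $j+1$ rows of $\kappa$ span a space of dimension at most $r^{j+1}$.
The first nonzero entry of $f_\sigma$ is at $\pi(\sigma)$.
Vectors whose first nonzero entries are in distinct positions are linearly independent.
\end{proof}

\begin{lemma}\label{lem:rank}
If $\kappa$ has rank at most $r$, then $\beta_k(R(\kappa))\le a_k\,r^{(k+1)^2}$ for all $k\ge0$, where $a_0=1$ and $a_k=2^{k-1}$ for $k\ge1$.
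\end{lemma}

\begin{proof}
Write $R=R(\kappa)$.
Every component of $R$ meets $S_0$, which settles $k=0$.
Let $k\ge1$, and assume the claim in lower degrees for all matrices of rank at most $r$.

For a tuple $\mathbf s=(s_0,\dots,s_p)$, with repetitions allowed, put $R_{\mathbf s}=\bigcap_i\St(s_i)$.
This is the complex of a principal submatrix of $\kappa$, so the induction hypothesis applies to it.
Consider the Mayer-Vietoris double complex
\[
D_{p,j}=\bigoplus_{\mathbf s\in V^{p+1}}C_j(R_{\mathbf s}),\qquad D_{-1,j}=C_j(R).
\]
It has two commuting differentials: the simplicial boundary $\partial$, and the alternating sum $\delta$ of the deletions of one entry of $\mathbf s$.
The map $h(s_0,\dots,s_p;\sigma)=(\pi(\sigma),s_0,\dots,s_p;\sigma)$ satisfies $\delta h+h\delta=\op{id}$.

For $0\le p\le k$, let $Q_p=S_{k-p}\times\dots\times S_k$.
Since the $S_j$ are nested, deleting an entry of a tuple in $Q_p$ gives a tuple in $Q_{p-1}$ when $p\ge1$.
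So the summands indexed by $Q_0,\dots,Q_k$ form a double complex $D'$, with columns $0,\dots,k$.
Applying $\delta$ on column $0$, and zero on the other columns, gives a chain map from the total complex of $D'$ to $C_*(R)$.

This map is onto in $H_k$.
Indeed, given a $k$-cycle $z$ of $R$, define $z_0=hz$ and $z_p=h\partial z_{p-1}\in D_{p,k-p}$ for $1\le p\le k$.
By induction on $p$, the chain $z_p$ is supported on $Q_p$, and
\[
\delta z_0=z,\qquad \delta z_p=\partial z_{p-1}-h\partial\delta z_{p-1}=\partial z_{p-1}.
\]
Also $\partial z_k=0$.
With suitable signs, $z_0\pm z_1\pm\dots\pm z_k$ is therefore a cycle of the total complex, and it maps to $z$.

Filtering $D'$ by columns now gives
\[
\beta_k(R)\le\sum_{p=0}^k\ \sum_{\mathbf s\in Q_p}\beta_{k-p}(R_{\mathbf s}).
\]
The terms with $p=0$ vanish, because stars are cones.
For $p\ge1$ put $j=k-p$.
By Lemma \ref{lem:dom} and induction, the inner sum is at most $a_jr^{e}$, where
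\[
e=(j+1)^2+\sum_{i=j}^k(i+1)\le(j+1)^2+\sum_{i=j+1}^k(2i+1)=(k+1)^2 .
\]
Since $a_0+\dots+a_{k-1}=a_k$, the claim follows.
\end{proof}

We give two constructions.
The first is a join of equilateral sets.

\begin{lemma}\label{lem:join}
For $q\ge1$, some set of $(k+1)(q+1)$ points in $\R^{2q}$ has $q^{k+1}$ bars that die at the diameter.
\end{lemma}

\begin{proof}
Let $u_0,\dots,u_k\in\R^2$ be distinct unit vectors with positive inner products.
Let $v_0,\dots,v_q\in\R^q$ be unit vectors with pairwise inner products $-1/q$.
The unit vectors $u_i\otimes v_j$ and $u_{i'}\otimes v_{j'}$ have inner product at least $-1/q$, with equality exactly when $i=i'$ and $j\ne j'$.
So $R(\kappa)$ is the join of $k+1$ discrete sets of size $q+1$, which is a wedge of $q^{k+1}$ spheres of dimension $k$ up to homotopy.
\end{proof}

The second construction makes an independent choice for every \emph{edge} of a $k$-simplex.

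\begin{lemma}\label{lem:edges}
For $q\ge2$, some set of $0/1$ vectors in dimension $k+1+q\binom{k+1}{2}$ has at least $q^{\binom{k+1}{2}}-(k+1)q^{\binom k2}$ bars that die at the diameter.
\end{lemma}

\begin{proof}
Let $\Omega=\{0,\dots,k\}$ be a set of colors and $[q]=\{1,\dots,q\}$.
Take basis vectors $e_i$ for $i\in\Omega$, and $e_{\{i,j\},a}$ for pairs $\{i,j\}\subset\Omega$ and $a\in[q]$.
The points of color $i$ are all the vectors
\[
e_i+\sum_{j\neq i}e_{\{i,j\},a_j},\qquad a_j\in[q].
\]
All points have the same norm, and the diameter is attained exactly by pairs with disjoint supports.
So in $R=R(\kappa)$ any two points of the same color are adjacent.
Points of colors $i\ne j$ are adjacent exactly when they assign the same value to $\{i,j\}$.

Let $\emptyset\ne I\subset\Omega$, and let $\lambda$ assign a value in $[q]$ to each pair in $I$.
We also write $\lambda$ for its restrictions.
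Let $\Delta(I,\lambda)$ be the set of points of a color $i\in I$ with $a_j=\lambda(\{i,j\})$ for all $j\in I\setminus\{i\}$.
It spans a simplex of $R$.
Let $R(I,\lambda)$ be the union of the simplices $\Delta(J,\lambda)$ over $\emptyset\ne J\subset I$.

The complex $R(I,\lambda)$ is contractible.
To see this, choose one point of each color in $\Delta(I,\lambda)$, and send every vertex to the chosen point of its color.
This map sends each $\Delta(J,\lambda)$ into itself, so it is homotopic to the identity.
Its image is a simplex.

By induction on $|I|$ we can therefore choose chains $z(I,\lambda)\in C_{|I|-1}(R(I,\lambda))$, starting from a single vertex when $|I|=1$, such that
\[
\partial z(I,\lambda)=\sum_p(-1)^p z(I\setminus\{i_p\},\lambda)\qquad\text{for }I=\{i_0<i_1<\cdots\}.
\]
There are $q^{\binom{k+1}{2}}$ chains $z(\Omega,\lambda)$.
Their boundaries lie in a space of dimension at most $(k+1)q^{\binom k2}$.
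It remains to show that these chains are linearly independent modulo boundaries.

Coloring is a simplicial map from $R$ to the simplex on $\Omega$.
It sends $z(I,\lambda)$ to a multiple of the oriented face $I$, and the boundary formula shows inductively that the multiple is $1$.
The only $k$-simplex of $R(\Omega,\lambda)$ that uses all colors is $\Delta(\Omega,\lambda)$.
Hence this simplex has coefficient $1$ in $z(\Omega,\lambda)$, and coefficient $0$ in $z(\Omega,\lambda')$ for $\lambda'\ne\lambda$.
It is a maximal simplex of $R$, since a point of color $i$ is determined by being adjacent to its vertices of the other colors.
So it occurs in no boundary, which proves the independence.
\end{proof}

\begin{theorem}\label{thm:top}
For $m\ge2$, \quad $c\,m^{\max\{k+1,\;k(k+1)/2\}}\le T_k(m)\le 2^{k-1}(m+2)^{(k+1)^2}$.
\end{theorem}

\begin{proof}
For the upper bound, apply Lemma \ref{lem:rank} to \eqref{eq:kappa}.
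For large $m$, the lower bound follows from Lemmas \ref{lem:join} and \ref{lem:edges} with the largest admissible $q$.
For the remaining $m$ we have $T_k(m)\ge1$ by Lemma \ref{lem:join}, and we decrease $c$.
\end{proof}

\subsection{A Packing Inequality for Long Bars}

Moving each vertex of a cycle to an $\ell$-net can lengthen an edge by $2\ell$.
To lose only $\ell$, we subdivide the cycle and choose the images of the new vertices one after another, each close to certain earlier images.
The subdivision must limit the total number of choices on which an image depends.
For a vertex $w$ of a subdivision of $K$, its \emph{carrier} $\car(w)$ is the smallest simplex of $K$ containing it.

\begin{lemma}\label{lem:sub}
Let $K$ be a finite complex of dimension at most $k$.
It has a subdivision $K'$ in which each vertex $w$ has a \emph{level} in $\{0,\dots,k\}$ and a set $\An(w)\ni w$ of \emph{ancestors}, with the following properties.
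\begin{enumerate}
\item Each $a\in\An(w)\setminus\{w\}$ is a vertex of lower level than $w$, with $\An(a)\subset\An(w)$ and $\car(a)\subset\car(w)$.
\item Of any two adjacent vertices, one is an ancestor of the other.
\item $|\An(w)|\le\binom{k+2}{2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K_0=K$.
Let $K_{j+1}$ be the full subcomplex of the barycentric subdivision of $K_j$ on the barycenters of the simplices of positive dimension.
Then $\dim K_j\le k-j$.
The vertices of $K_j$ have level $j$.
A vertex of level $j+1$ is the barycenter of a simplex of $K_j$, and we call the vertices of that simplex its parents.
The ancestors of $w$ are $w$, its parents, their parents, and so on.
Property 1 is immediate.

Let $w$ have level $j$.
We claim that for each $i\le j$, its ancestors of level $i$ span a simplex of $K_i$.
This is clear for $i=j$.
If it holds for $i+1$, then the ancestors of level $i+1$ are the barycenters of a chain of simplices of $K_i$.
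Their parents are the vertices of the largest simplex in the chain, so the claim holds for $i$.
Thus $w$ has at most $k-i+1$ ancestors of level $i$, and summing gives Property 3.

We now build subdivisions $M_0=K,M_1,\dots,M_k$ of $K$.
The vertices of $M_j$ will be those of level at most $j$, and $K_j$ will be a full subcomplex of $M_j$.
Every edge of $M_j$ outside $K_j$ will satisfy Property 2.
Each simplex of $M_j$ is a join $\alpha*\tau$, where $\tau\in K_j$ and the vertices of $\alpha$ have level below $j$; either factor may be empty.
Subdivide each $\tau$ barycentrically, and join with $\alpha$, to get $M_{j+1}$.

An edge of $M_{j+1}$ between old vertices is an edge of $M_j$ outside $K_j$.
Suppose an edge joins a new vertex $w$ to an old vertex $a$.
If $a$ has level $j$, it is a parent of $w$.
Otherwise it is adjacent in $M_j$ to the parents of $w$, and so is an ancestor of them.
This completes the induction.
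Since $K_k$ has no edges, we may take $K'=M_k$.
\end{proof}

Let $X$ be a finite metric space and $\ell>0$.
Let $K$ be the $k$-skeleton of the full simplex on $X$, and let $K'$ be as in Lemma \ref{lem:sub}.
Write $K[t]$ for the $k$-skeleton of $\VR(X,t)$, and $K'[t]\subset K'$ for its subdivision.

\begin{lemma}\label{lem:label}
There is a map $\phi$ from the vertices of $K'$ to $X$ with the following properties.
\begin{enumerate}
\item The simplices of $K'$ have at most $C\,P(X,\ell)^{\binom{k+2}{2}}$ distinct images.
\item For every $t\ge0$, the map $\phi:K'[t]\to\VR(X,t+\ell)$ is simplicial, and it induces the same map in homology as the inclusion of $K[t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each vertex $w$ of $K'$, choose a vertex $x(w)$ of $\car(w)$, and put $t(w)=\diam(\car(w))$.
We define $\phi$ level by level.
The \emph{type} of $w$ is the pair consisting of its level and the set $\phi(\An(w)\setminus\{w\})$, which is already defined.
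For each type we keep a list of points, initially empty, and process the vertices of that type in nondecreasing order of $t(w)$.
If the list has a point within distance $\ell$ of $x(w)$, let $\phi(w)$ be such a point.
Otherwise append $x(w)$ to the list and put $\phi(w)=x(w)$.
Each list has at most $P=P(X,\ell)$ points, and
\begin{equation}\label{eq:near}
d_X(\phi(w),x(w))\le\ell .
\end{equation}

To prove Property 1, enumerate $\An(w)$ as $a_1,a_2,\dots$ in nondecreasing order of level.
There are at most $C$ possibilities for the length of this sequence, the levels of its terms, and the ancestor relations among them.
Given these data, the points $\phi(a_1),\dots,\phi(a_{i-1})$ determine the type of $a_i$, leaving at most $P$ possibilities for $\phi(a_i)$.
So there are at most $CP^{\binom{k+2}{2}}$ different sets $\phi(\An(w))$, each of size at most $\binom{k+2}{2}$.
Every simplex of $K'$ is contained in $\An(w)$ for its vertex $w$ of highest level, and Property 1 follows.

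For Property 2, let $a\in\An(w)\setminus\{w\}$.
By construction, $\phi(w)=x(w')$ for some $w'$ of the same type as $w$ with $t(w')\le t(w)$.
Since the types agree, $\phi(a)=\phi(a')$ for some ancestor $a'$ of $w'$.
Both $x(w')$ and $x(a')$ lie in $\car(w')$, so
\[
d_X(\phi(w),\phi(a))\le d_X(x(w'),x(a'))+d_X(x(a'),\phi(a'))\le t(w)+\ell .
\]
Every edge of $K'[t]$ has the form $\{w,a\}$ with $t(w)\le t$.
Hence $\phi$ is simplicial.

For $\sigma\in K[t]$, let $\Gamma(\sigma)$ be the full subcomplex of $\VR(X,t+\ell)$ on the points within distance $\ell$ of some vertex of $\sigma$.
It grows with $\sigma$, and it is a cone with any vertex of $\sigma$ as apex.
It contains $\sigma$, and by \eqref{eq:near} it contains the image under $\phi$ of the subdivision of $\sigma$.
The acyclic carrier theorem \cite[\S13]{Munkres} now gives a chain homotopy between the two maps.
\end{proof}

\begin{theorem}\label{thm:pack}
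A finite metric space $X$ has at most $C\,P(X,\ell)^{\binom{k+2}{2}}$ bars of degree $k$ and length greater than $\ell$.
\end{theorem}

\begin{proof}
Let $I_t$ be the image of $H_k(\VR(X,t))\to H_k(\VR(X,t+\ell))$.
The persistence module $(I_t)$ has one interval summand $[b,d-\ell)$ for each bar with $d-b>\ell$.
Let $F_t$ be the image under $\phi$ of the space of $k$-cycles of $K'[t]$.
By Lemma \ref{lem:label}, the $F_t$ are increasing subspaces of a space of dimension at most $C\,P(X,\ell)^{\binom{k+2}{2}}$.
By the same lemma, taking homology classes gives surjections $F_t\to I_t$ that commute with the structure maps.
A basis of $\bigcup_tF_t$ adapted to the filtration therefore generates $(I_t)$.
A direct sum of $N$ interval modules needs at least $N$ generators.
\end{proof}

\begin{corollary}\label{cor:coreset}
There is a subset $S\subset X$ of size at most $C\,P(X,\ell)^{\binom{k+3}{2}}$ such that $\dB(X,S)\le\ell$ and $\dN(X,S)\le\ell/\diam(X)$ in all degrees up to $k$.
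\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:label} with $k+1$ in place of $k$.
Let $S$ consist of the image of $\phi$ and a pair of points attaining $\diam(X)$.
For $j\le k$, the map $\phi$ induces maps $H_j(\VR(X,t))\to H_j(\VR(S,t+\ell))$ that are natural in $t$.
Their composites with the maps induced by $S\subset X$, in either order, are the structure maps.
For $X$ this is Lemma \ref{lem:label}.
For $S$, restrict the carriers $\Gamma(\sigma)$ with $\sigma\subset S$ to the vertex set $S$; they remain cones.
So the two modules are $\ell$-interleaved, which implies $\dB\le\ell$ by algebraic stability \cite{CdSGO}.
The bound on $\dN$ follows because the diameters agree.
\end{proof}

\subsection{Realizing Normalized Diagrams}

We first approximate an arbitrary unit diagram in the sequence space $\ell^2$.
We control $\ell^1$ norms so that the basis can later be replaced by almost orthogonal vectors.

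\begin{lemma}\label{lem:hilbert}
Let $\mathcal D$ be a unit diagram with at most $N$ bars, where $N\ge1$, and let $0<\gamma<1$.
There are a finite set $Z\subset\ell^2$ of diameter $1$ and a coordinate projection $\Pi$ with the following properties.
\begin{enumerate}
\item The size of $Z$ and the rank of $\Pi$ are at most $CN\gamma^{-k}$.
\item $\dB(\dgm(Z),\mathcal D)\le\gamma$.
\item Every difference $v$ of two points of $Z$ has $\norm v_1\le C\norm v_2$ and $\norm{v-\Pi v}_2\le C\gamma\norm v_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with a sphere whose only bar is $(0,1)$.
On the torus $(\R/4\mathbb Z)^{k+1}$, let $\rho(u)$ be a positive multiple of $\exp(-1/(1-4\norm u^2))$ for $\norm u<1/2$, and zero elsewhere.
Scale it so that $\int\rho^2=1/2$.
For $x$ in the unit sphere $\mathbb S^k\subset\R^{k+1}$, put $\Phi(x)=\rho(\,\cdot-x)$.
By radial symmetry,
\[
\norm{\Phi(x)-\Phi(y)}_2^2=1-2\int\rho(u-x)\rho(u-y)\,du=\psi(\norm{x-y})^2
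\]
for a continuous $\psi:[0,2]\to[0,1]$, with $\psi(0)=0$ and $\psi=1$ on $[1,2]$.

The function $\psi$ is strictly increasing on $[0,1]$.
Indeed, $\rho$ is an integral, with positive density, of indicator functions of balls with radii in $(0,1/2)$.
The volume of the intersection of two balls does not increase as their centers move apart, and it strictly decreases while their boundaries cross.
Also $\psi(s)\ge cs$ on $[0,2]$, since $\psi(s)/s\to\norm{\partial_1\rho}_2>0$ as $s\to0$.

We identify $\Phi(x)$ with its coefficients $\Phi_1(x),\Phi_2(x),\dots$ in the real trigonometric orthonormal basis, ordered by the size of the frequency.
The Fourier coefficients of the smooth function $\rho$ decay faster than any power, so
\begin{equation}\label{eq:decay}
|\Phi_j(x)|\le Cj^{-2},\qquad
|\Phi_j(x)-\Phi_j(y)|\le Cj^{-2}\norm{x-y}\le Cj^{-2}\norm{\Phi(x)-\Phi(y)}_2 .
\end{equation}

Put $\zeta=\arccos(-1/(k+1))$.
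For the geodesic metric on $\mathbb S^k$, the open Vietoris-Rips complexes at scales in $(0,\zeta]$ are homotopy equivalent to $\mathbb S^k$, and $(0,\zeta)$ is a bar of degree $k$ \cite{Katz,LMO}.
The filtration of $\Phi(\mathbb S^k)$ at scales below $1$ is a reparametrization of the geodesic filtration at scales below $\pi/3<\zeta$.
At scale $1$ it is a full simplex.
Hence $\dgm(\Phi(\mathbb S^k))=\{(0,1)\}$.
Since $\Phi$ is Lipschitz, Theorem \ref{thm:GH} gives a net $F\subset\mathbb S^k$ with $|F|\le C\gamma^{-k}$ such that $\dgm(\Phi(F))$ is within $\gamma$ of $\{(0,1)\}$.

For each bar $(b,d)$ of $\mathcal D$, take a separate block of coordinates.
The block holds a copy of $\Phi$ and further basis vectors $e$ and $e_x$ for $x\in F$.
In it we place the points
\[
\sqrt{d^2-b^2}\;\Phi(x)+\frac{b}{\sqrt2}\,e_x+\sqrt{\frac{1-d^2}{2}}\;e,\qquad x\in F.
\]
Each has squared norm $1/2$.
Distances between distinct points arise from those of $\Phi(F)$ by applying $g(s)=\sqrt{b^2+(d^2-b^2)s^2}$.
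As $k\ge1$, the diagram of the block is the image of $\dgm(\Phi(F))$ under $g$.
The function $g$ is increasing and $1$-Lipschitz, so this diagram is within $\gamma$ of $\{(g(0),g(1))\}=\{(b,d)\}$.

Let $Z$ be the union of these blocks and two more blocks, each consisting of one basis vector divided by $\sqrt2$.
Points in different blocks are at distance exactly $1$, and $\diam(Z)=1$.
So $\dgm(Z)$ is the union of the diagrams of the blocks, which gives Property 2.

Let $\Pi$ keep the coordinates used by $Z$, except the Fourier coordinates with $j>\lceil1/\gamma\rceil$.
Property 1 follows.
For two points in one block, Property 3 follows from the second estimate in \eqref{eq:decay} and from $\norm{e_x-e_y}_1=\sqrt2\,\norm{e_x-e_y}_2$.
For points in different blocks, it follows from the first estimate in \eqref{eq:decay} and from $\norm v_2=1$.
\end{proof}

\begin{remark}\label{rem:sharp}
Take $\mathcal D$ to be $N$ copies of $(0,1)$, and fix $\theta<1$.
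For small $\gamma$, the set $Z$ has $P(Z,1)=1$ and at least $N$ bars longer than $\theta$.
So no function of $P(X,\ell)$ bounds the number of bars longer than $\theta\ell$, even for Euclidean clouds.
\end{remark}

\begin{theorem}\label{thm:real}
Let $0<\epsilon<1$ and $N\ge1$, and suppose $A(m-1,c\epsilon)\ge CN\epsilon^{-k}$.
Then for every unit diagram $\mathcal D$ with at most $N$ bars, there is $Y\subset\R^m$ with $|Y|\le CN\epsilon^{-k}$ and $\dB(\ndgm(Y),\mathcal D)<\epsilon$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:hilbert} with $\gamma=c\epsilon$, and let $M$ be the rank of $\Pi$.
By assumption there are points $p_1,\dots,p_M\in\R^{m-1}$ with centroid $0$ and
\[
\norm{p_i-p_j}^2=1-\delta_{ij}-\eta_{ij},\qquad0\le\eta_{ij}\le2\gamma .
\]
Let $\bar\eta_i$ be the row means of $(\eta_{ij})$ and $\bar\eta$ its overall mean.
Double centering gives
\[
2\langle p_i,p_j\rangle=\delta_{ij}-1/M+(\eta_{ij}-\bar\eta_i-\bar\eta_j+\bar\eta).
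\]
Hence the vectors $u_i=(\sqrt2\,p_i,M^{-1/2})\in\R^m$ satisfy $|\langle u_i,u_j\rangle-\delta_{ij}|\le4\gamma$.
Let $U$ be the linear map sending the basis vectors in the range of $\Pi$ to the $u_i$, and put $Y=U\Pi(Z)$.
For every difference $v$ of points of $Z$,
\[
\bigl|\,\norm{U\Pi v}_2^2-\norm v_2^2\,\bigr|\le4\gamma\norm{v}_1^2+\norm{v-\Pi v}_2^2\le C\gamma\norm v_2^2 .
\]
The last constant does not depend on $\gamma$.
For small $c$, the map $Z\to Y$ is thus a bijection that changes distances by at most $C\gamma\le1/2$.
Theorem \ref{thm:MKG} gives $\dN(Z,Y)\le4C\gamma$.
So $\dB(\ndgm(Y),\mathcal D)\le(4C+1)\gamma<\epsilon$ once $c$ is small enough.
\end{proof}

To make these bounds explicit, we recall the known estimates for almost equilateral sets.
For sufficiently small $\epsilon$ and $N\ge\epsilon^{-2}$,
\begin{equation}\label{eq:E}
\frac{c\log N}{\epsilon^2\log(1/\epsilon)}\le E(N,\epsilon)\le
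\frac{C}{\epsilon^2}\min\left\{\log N,\ \frac{\log^2N}{\log^2(1/\epsilon)}\right\}.
\end{equation}
The lower bound is due to Alon \cite{Alon}, and the first upper bound is the JL lemma for a regular simplex.
The second is the standard polynomial construction, as in \cite{DeVore}.
Take $s=\lceil\log N/\log(1/\epsilon)\rceil$ and a prime $q$ between $s/\epsilon$ and $2s/\epsilon$.
The graphs of the $q^s\ge N$ polynomials of degree less than $s$ over $\mathbb F_q$ meet pairwise in fewer than $s$ points.
Their indicator vectors in $\R^{q^2}$, divided by $\sqrt{2q}$, have distances in $[1-\epsilon,1]$.

\begin{corollary}\label{cor:long}
For $m\ge2$ and $0<\epsilon<1$,
\[
\lfloor c\,\epsilon^kA(m-1,c\epsilon)\rfloor\le L_k(m,\epsilon)\le C\,A(m,\epsilon)^{\binom{k+2}{2}} .
\]
In particular, if $C\sqrt{(\log m)/m}\le\epsilon\le c$, then
\[
c\,\epsilon^2m\le\log L_k(m,\epsilon)\le C\epsilon^2\log(1/\epsilon)\,m .
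\]
\end{corollary}

\begin{proof}
A set $Y\subset\R^m$ of diameter $1$ has $P(Y,1-\epsilon)\le A(m,\epsilon)$, so Theorem \ref{thm:pack} gives the upper bound.
For the lower bound, apply Theorem \ref{thm:real} to copies of $(0,1)$ with tolerance $\epsilon/2$.
None of these copies can be matched to the diagonal, so each is matched to a bar longer than $1-\epsilon$.

In the stated range, \eqref{eq:E} gives $A(m,\epsilon)\le\max\{\epsilon^{-2},\exp(C\epsilon^2\log(1/\epsilon)m)\}$ and $A(m-1,c\epsilon)\ge\exp(c\epsilon^2m)$.
The constants and the powers of $\epsilon$ are absorbed because $\epsilon^2m\ge C\log m$.
\end{proof}

\section{Applications in Dimension Reduction}

Theorem \ref{thm:top} and Corollary \ref{cor:long} constrain every finite subset of $\R^m$.
They therefore give lower bounds for all DR methods, including nonlinear methods and methods that add or remove points.

\subsection{Exact Preservation}

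\begin{corollary}\label{cor:exact}
For $n\ge2(k+1)$ there is a Euclidean cloud $X$ with at most $n$ points such that every finite $Y\subset\R^m$ with $\dN(X,Y)=0$ has $m\ge c\,n^{1/(k+1)}$.
\end{corollary}

\begin{proof}
Take $X$ from Lemma \ref{lem:join} with $q=\lfloor n/(k+1)\rfloor-1$.
Then $Y$ also has $q^{k+1}$ bars that die at its diameter.
Theorem \ref{thm:top} gives $q^{k+1}\le2^{k-1}(m+2)^{(k+1)^2}$.
\end{proof}

\subsection{Preservation up to a Tolerance}

With a positive tolerance, the problem in each fixed degree is equivalent to the problem of almost equilateral sets.
The equivalence changes $n$ polynomially and $\epsilon$ by a constant factor.

\begin{theorem}\label{thm:dim}
For $0<\epsilon\le c$ and $n\ge\epsilon^{-2k}$,
\[
E(n^{c},4\epsilon)\le m_k(n,\epsilon)\le E(n^{k+2},c\epsilon)+1 .
\]
The lower bound holds already for Euclidean inputs.
\end{theorem}

\begin{proof}
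A space with at most $n$ points has at most $n^{k+1}$ simplices of dimension $k$, and hence at most $n^{k+1}$ bars.
For small $\epsilon$ we have $Cn^{k+1}\epsilon^{-k}\le n^{k+2}$.
The upper bound follows by applying Theorem \ref{thm:real} to its normalized diagram.

For the lower bound, apply Lemma \ref{lem:hilbert} with $\gamma=\epsilon$ to $N=\lfloor c\,n\epsilon^k\rfloor$ copies of $(0,1)$.
We choose the constant so that $|Z|\le n$.
Note that $n\epsilon^k\ge\sqrt n$, and that $n$ is large because $\epsilon$ is small.
Suppose $Y\subset\R^m$ has $\dN(Z,Y)<\epsilon$.
Then $\ndgm(Y)$ is at distance less than $2\epsilon$ from the $N$ copies of $(0,1)$, so it has at least $N$ bars longer than $1-4\epsilon$.
Corollary \ref{cor:long} gives $N\le C\,A(m,4\epsilon)^{\binom{k+2}{2}}$.
Hence $A(m,4\epsilon)\ge n^c$.
\end{proof}

\begin{corollary}\label{cor:dim}
For $\epsilon\le c$ and $n\ge\epsilon^{-C}$,
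\[
\frac{c\log n}{\epsilon^2\log(1/\epsilon)}\le m_k(n,\epsilon)\le
\frac{C}{\epsilon^2}\min\left\{\log n,\ \frac{\log^2n}{\log^2(1/\epsilon)}\right\}.
\]
In particular, $m_k(n,n^{-\alpha})=\Theta(n^{2\alpha})$ as $n\to\infty$, for every sufficiently small fixed $\alpha>0$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:dim} with \eqref{eq:E}.
\end{proof}

For $\epsilon=n^{-\alpha}$, preserving the distances of a Euclidean input can require dimension of order $\epsilon^{-2}\log n$ \cite{LN}.
In this range, asking only for a cloud with nearly the same normalized diagram in degree $k$ saves a factor of order $\log n$, and no more.

\section{Discussion}

A normalized diagram can certify that a cloud is high dimensional.
If it has $N$ bars on the top edge, then the dimension is at least a fixed power of $N$.
If it has $N$ bars longer than $1-\epsilon$, then the cloud contains an almost equilateral subset whose size is a fixed power of $N$.
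Neither certificate depends on the number of points.

\smallskip
Several gaps remain.
We have determined the exponent of $T_k(m)$ only within a factor of $2$; for loops it lies between $2$ and $4$.
The scale in Theorem \ref{thm:pack} is optimal, but we do not know whether its exponent is.
Lemma \ref{lem:join}, with $\ell$ small, shows that this exponent is at least $k+1$.
The factor $\log(1/\epsilon)$ in Corollary \ref{cor:dim} is inherited from \eqref{eq:E}.
By Theorem \ref{thm:dim}, closing that gap in any one degree would also close it for almost equilateral sets, where to our knowledge it is open.

\smallskip
The cloud in our upper bound for $m_k(n,\epsilon)$ is built from the diagram.
It may have polynomially more points than the input, and it need not match the input in degree $0$.
If the output must be the image of a Euclidean input under a map, our lower bound and the JL upper bound still apply.
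Can the factor $\log n$ be saved for such maps as well when $\epsilon=n^{-\alpha}$?

\end{document}
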